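# DISCRETE NEIGHBORHOODS AND THE DETERMINISTIC COMPLEXITY OF PERIODIC MIXED VARIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In mixed variable optimization, local optimality is defined through a user-supplied set of discrete neighbors, and a move to a neighbor may change the continuous variables as well as the category. We study how this choice affects the number of function evaluations that a deterministic algorithm needs. The problems have finitely many categories, $n$ periodic continuous variables, no constraints, and an objective with Lipschitz gradient. A solution is a point that cannot be improved by more than $\theta\varepsilon^2$ within distance $\varepsilon$ of its neighbors, for a small fixed $\theta$. Suppose that the categories form a connected graph with $k$ independent cycles, and that each edge translates the continuous variables. For almost all translations, the complexity is $\varepsilon^{-\gamma+o(1)}$, where $\gamma=2n(m-1)/(2m+n\max\{m-1,2\})$ and $m=n+k$. One cycle therefore raises the cost of a problem with one continuous variable from polylogarithmic to $\varepsilon^{-1/3+o(1)}$. Among connected, symmetric, Lipschitz neighborhoods of bounded size, the largest possible exponent is $2n/(n+2)$. It is attained whenever some cycle of moves is exponentially mixing.

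**Key words:** *mixed variable programming, categorical variables, pattern search, local optimality, evaluation complexity, pursuit games*

**Mathematics Subject Classification:** *90C56, 90C60, 90C30, 68Q25*

## 1 Introduction

We determine, for two families of discrete neighborhoods, the exponent that governs the cost of finding a local solution of a mixed variable problem.

Categorical variables carry no natural distance. Abramson, Audet and Dennis [2], following Audet and Dennis [3], therefore let the user attach to each point $x$ a finite set $\mathcal N(x)$ of neighbors. They call $x$ a local minimizer if nothing near any of these neighbors is better. They also point out that a neighbor need not have the same continuous part as $x$, as happens in the thermal insulation design of Kokkolaras, Audet and Dennis [12]. A tour through several categories may then return to the first one with different continuous values. We ask what this freedom costs.

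The problem considered is

$$\min_{x\in X}f(x),\qquad X=\mathbb T^n\times X^d,\qquad \mathbb T^n=\mathbb R^n/\mathbb Z^n,\tag{1.1}$$

where $X^d$ is a finite set of categories and $f$ has a 1-Lipschitz gradient in each category. The continuous variables are thus periodic, like angles or phases [5], and no move leaves the domain.

The analyses in [2, 3], and those of their mesh adaptive successors [1, 4], characterize limit points. Evaluation bounds in fixed dimension have been developed for stationary points of purely continuous problems on a cube. Vavasis [17] combined a grid with descent to obtain $O(\varepsilon^{-2n/(n+2)})$, and proved a lower bound of order $\varepsilon^{-1/2}$ for $n=2$. Bubeck and Mikulincer [9] lowered the general exponent to $2(n-1)/(n+1)$ with their cut and flow method, and matched the planar lower bound up to a logarithm. Hollender and Zampetakis [11] removed that logarithm. The continuous problem is studied further in the recent preprints [19, 20]. The cuts in [9, 11] are hyperplanes, which a discrete move can jump across.

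For local search on a graph, Llewellyn, Tovey and Trick [15] related the deterministic complexity to vertex separators; see [8] for randomized bounds. In that setting function values are arbitrary. In (1.1), smoothness ties nearby values together, which helps the algorithm and restricts the adversary. The graphs that arise here are close to the level sets of Roe's warped cones [16], which can be expanders [18]. We use no result from that theory.

The present paper treats deterministic algorithms and the approximate local minimizers of Definition 2.1. Suppose that the edges of a connected category graph translate the continuous variables. We show that, for almost all translations, each independent cycle adds one dimension to the space that an algorithm has to cut. With $k$ cycles, the exponent is

$$\gamma(n,k)=\frac{2n(m-1)}{2m+n\max\{m-1,2\}},\qquad m=n+k.\tag{1.2}$$

It increases strictly with $k$ and tends to $2n/(n+2)$. A single exponentially mixing cycle already gives this limiting exponent, so the method of Vavasis, which has been superseded for continuous problems, is then optimal up to logarithms. For $k=0$, formula (1.2) returns exponents familiar from [9, 11]. That case serves as a baseline, and we claim no novelty for it. To our knowledge, the results for $k\ge1$ and for mixing cycles are the first tight exponents that reflect the action of $\mathcal N$ on the continuous variables.

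Section 2 defines the solutions and the neighborhoods. Section 3 gives the algorithms and upper bounds. Section 4 reduces lower bounds to a pursuit game, and Section 5 gives strategies for that game and collects the results.

**Notation.** A point is written $x=(x^c,x^d)$. The distance $\operatorname{dist}(x,y)$ is the Euclidean distance on $\mathbb T^n$ if $x^d=y^d$, and is infinite otherwise. Functions on $\mathbb T^n$ are identified with periodic functions on $\mathbb R^n$, and $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set. We put $\lambda=\log(1/\varepsilon)$. The letter $C$ denotes a positive constant that depends only on $n$, $\mathcal N$ and $\theta$ and may change between occurrences. All statements are for sufficiently small $\varepsilon$.

## 2 Approximate Local Optimality for Mixed Variables

A *move* is a passage from $x$ to a point of $\mathcal N(x)$. The following assumptions are in force throughout.

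**A1:** The sets $\mathcal N(x)$ have uniformly bounded size, $x\in\mathcal N(x)$, and $y\in\mathcal N(x)$ if and only if $x\in\mathcal N(y)$.

**A2:** There is $\Lambda\ge1$ such that, whenever $y\in\mathcal N(x)$ and $x'$ is in the category of $x$, some $y'\in\mathcal N(x')$ satisfies $\operatorname{dist}(y,y')\le\Lambda\operatorname{dist}(x,x')$.

**A3:** From any point, every category can be reached by moves.

Fix $\theta$ with $0<\theta\le(50\Lambda)^{-2}$. We relax Definition 2.1 of [2] by a tolerance on the scale of the curvature of $f$ over a ball of radius $\varepsilon$.

**Definition 2.1.** A point $x$ is an *$\varepsilon$-local minimizer* of $f$ if $f(x)\le f(v)+\theta\varepsilon^2$ for every $v\in X$ within distance $\varepsilon$ of a point of $\mathcal N(x)$.

Let $Q(\varepsilon)$ be the least number of evaluations with which a deterministic algorithm can find such a point for every $f$ in (1.1). The algorithm knows $\mathcal N$, $\theta$ and $\varepsilon$. Our upper bounds use function values only. Our lower bounds hold even if each evaluation also returns the gradient.

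**Definition 2.2.** Take a finite connected multigraph on $X^d$. Orient each edge $e$ and give it an *offset* $t_e\in\mathbb T^n$. In the associated *offset neighborhood*, $\mathcal N(x)$ consists of $x$ and of the points obtained by crossing one edge at $x^d$. A forward crossing adds $t_e$ to $x^c$, and a backward crossing subtracts it.

These neighborhoods satisfy A1–A3 with $\Lambda=1$. Translating the coordinates in each category leaves $Q(\varepsilon)$ unchanged, so we may assume that the offsets vanish on a spanning tree. Each remaining offset is then the signed sum of the original offsets around a cycle. We call the nonzero ones the *generators* $\alpha_1,\dots,\alpha_k$, and we put $m=n+k$. The usual neighborhood, which leaves $x^c$ unchanged, has $k=0$.

The lower bound will require that, for some $c>0$,

$$\operatorname{dist}\Big(\sum_{l=1}^k j_l\alpha_l,\,0\Big)^n\ge\frac{c}{\|j\|_\infty^k\log^2(2\|j\|_\infty)}\qquad\text{for all } j\in\mathbb Z^k\setminus\{0\}.\tag{2.1}$$

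If the original offsets are independent and uniform, then so are the cycle sums, and each sum in (2.1) is uniform on $\mathbb T^n$. The fractions in (2.1) are summable over $j$. By the Borel–Cantelli lemma, for almost all offsets, $k$ equals the cycle rank of the graph and (2.1) holds.

**Definition 2.3.** A neighborhood has a *mixing cycle* if there are a category $i_0$, an integer $\ell$ and a continuous volume-preserving map $\Phi:\mathbb T^n\to\mathbb T^n$ with the following properties.

1. For every $x^c$, the point $(\Phi(x^c),i_0)$ can be reached from $(x^c,i_0)$ in $\ell$ moves.
2. For all Lipschitz functions $\varphi,\psi$ and all integers $t\ge0$,
$$\Big|\int(\varphi\circ\Phi^t)\,\psi-\int\varphi\int\psi\Big|\le Ce^{-t/C}\|\varphi\|\,\|\psi\|,$$
where $\|\cdot\|$ is the supremum norm plus the Lipschitz constant.

**Example 2.4.** Take two categories, and declare $(x^c,1)$ to be a neighbor of $(x^c,2)$ and of $(2x^c,2)$, and conversely. Then A1–A3 hold with $\Lambda=2$, and $\Phi(x^c)=2x^c$ gives a mixing cycle. Indeed, $\varphi\circ\Phi^t$ has mean $\int\varphi$ on every dyadic cube of side $2^{-t}$, and $\psi$ varies by at most $\sqrt n\,2^{-t}\|\psi\|$ on such a cube. Doubling may be replaced by any matrix in $GL_n(\mathbb Z)$ with no root of unity as an eigenvalue, since these automorphisms have property 2 [10]. All moves then preserve every dyadic lattice, in keeping with the requirement of [2] that neighbors lie on the mesh.

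## 3 Pattern Search with Cuts

### 3.1 The Poll Step

We begin with a standard estimate [9, 17].

**Lemma 3.1.** Let $g$ have a 1-Lipschitz gradient on a box in $\mathbb R^n$ with sides at most $\delta$. Its minimum over the box is at least its minimum over the vertices minus $n\delta^2/8$.

*Proof.* A point $x$ of the box is the mean of a random vertex $V$. Each coordinate of $V$ has variance at most $\delta^2/4$, so $\mathbb E\,g(V)\le g(x)+\frac12\mathbb E|V-x|^2\le g(x)+n\delta^2/8$. $\square$

Let $R=\lceil\sqrt{n/(4\theta)}\rceil$, $\Delta=\varepsilon/R$ and $\tau=\theta\varepsilon^2/2$, so that $n\Delta^2/8\le\tau$. The *poll set* at $x$ is

$$P(x)=\{(y^c+\Delta u,\,y^d):\ y\in\mathcal N(x),\ u\in\mathbb Z^n,\ \|u\|_\infty\le R\}.$$

A poll costs at most $C$ evaluations. It *succeeds* if it finds a value below $f(x)-\tau$. If it fails, then $x$ is an $\varepsilon$-local minimizer by Lemma 3.1. Every algorithm below stops at its first failed poll.

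Divide each category into closed cubes of side $\delta\ge\varepsilon$, called *cells*, where $1/\delta$ is an integer. The warm start of Vavasis [17] carries over directly.

**Proposition 3.2.** For every neighborhood, $Q(\varepsilon)\le C\varepsilon^{-2n/(n+2)}$.

*Proof.* Evaluate all cell vertices and poll repeatedly, starting from the best one. By Lemma 3.1, at most $n\delta^2/(8\tau)$ polls succeed. The cost is at most $C(\delta^{-n}+\delta^2/\varepsilon^2)$. Take $\delta$ of order $\varepsilon^{2/(n+2)}$. $\square$

### 3.2 Cutting the Cell Graph

For the rest of this section, $\mathcal N$ is an offset neighborhood. Two cells are *adjacent* if one contains a point $x$ and the other meets $P(x)$. For a set $U$ of cells, $[U]$ denotes their union. The next proof uses the ball-growing argument of Awerbuch [6].

**Lemma 3.3.** Every set $U$ of cells has a subset $S$ with $|S|\le C\lambda\,\delta^{-n(m-1)/m}$ such that each connected component of $U\setminus S$ has at most $|U|/2$ cells.

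*Proof.* A path of at most $\rho$ edges from a cell containing $x$ ends within distance $C(\rho+1)\delta$ of a point $x^c+\sum j_l\alpha_l$ with $\|j\|_\infty\le\rho$, in some category. Hence a ball of radius $\rho$ in the cell graph has at most $C_1(\rho+1)^m$ cells, for a constant $C_1$.

If $|U|<2^{m+1}C_1$, take $S=U$. Otherwise let $\rho\ge1$ be the largest integer with $C_1(\rho+1)^m\le|U|/2$, so that $\rho\ge|U|^{1/m}/C$. In the graph induced on $U$, let $B_0\subset\dots\subset B_\rho$ be the balls about some cell. For some $i<\rho$ we have $|B_{i+1}|\le|U|^{1/\rho}|B_i|$, and so

$$|B_{i+1}\setminus B_i|\le C\rho^{-1}|B_i|\log|U|.$$

Put $B_{i+1}\setminus B_i$ into $S$, delete $B_{i+1}$, and repeat in what remains, with the same $\rho$. The chosen balls $B_i$ are disjoint, and each component of $U\setminus S$ lies in one of them. Thus $|S|\le C|U|^{1-1/m}\log|U|$. Finally, $|U|\le C\delta^{-n}$. $\square$

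Call a pair $(U,x)$ a *trap* if $x\in[U]$ and $f>f(x)$ on every cell outside $U$ that is adjacent to a cell of $U$. In a trap,

$$x'\in[U],\quad v\in P(x'),\quad f(v)\le f(x)\quad\Longrightarrow\quad v\in[U].\tag{3.1}$$

The following algorithm adapts cut and flow [9] to the separators of [15]. Start with the set $U$ of all cells and any point $x$, and repeat three steps.

1. **Cut.** Choose $S$ by Lemma 3.3 and evaluate the vertices of its cells. Let $x_1$ be the best of these vertices and $x$.
2. **Descend.** Find $x_2\in[U]$ with $f(x_2)<f(x_1)-n\delta^2/8$, unless a poll fails first.
3. **Update.** Replace $x$ by $x_2$, and $U$ by a component of $U\setminus S$ that has a cell containing $x_2$.

**Lemma 3.4.** If each descent step costs at most $D$ evaluations, then the algorithm stops after at most $C\lambda\,(\lambda\delta^{-n(m-1)/m}+D)$ evaluations.

*Proof.* By Lemma 3.1, $f>f(x_2)$ on $[S]$. So the update is well defined and produces a trap. Each update at least halves $|U|$ and leaves $U$ nonempty. Hence there are at most $C\lambda$ iterations. $\square$

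By (3.1), repeated polling carries out the descent step with $D\le C\delta^2/\varepsilon^2$. This is enough except when $m=2$.

### 3.3 A Faster Descent Step

When $m=2$, we descend recursively, and we add a small penalty at each level to keep the recursion near its starting point. The penalty plays the role of the gradually increasing slope in [9, 11].

**Lemma 3.5.** Let $m=2$, and let $J\ge1$ be an integer. The descent step can be carried out with $D\le C_J\lambda^J(\delta/\varepsilon)^{1+1/J}$, where $C_J$ depends also on $J$.

*Proof.* For $p=(z,i)\in\mathbb Z^2\times X^d$, define

$$\pi(p)=\begin{cases}(x_1^c+\Delta z_1+z_2\alpha_1,\ i)&\text{if } n=k=1,\\ (x_1^c+\Delta z,\ i)&\text{if } n=2,\ k=0.\end{cases}$$

Write $z(p)$ for the lattice part of $p$. Say that $p'$ *follows* $p$ if $\pi(p')\in P(\pi(p))$ and $\|z(p')-z(p)\|_\infty\le R$. Every point of $P(\pi(p))$ is the image of a point that follows $p$. A *region* is the set of points of $\pi^{-1}([U])$ whose lattice part lies in a given, possibly unbounded, rectangle. Put

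$$\sigma=\frac{\tau}{4RJ},\qquad b=\Big(\frac{n\delta^2}{4\tau}\Big)^{1/J}>1,\qquad a_l=\frac{b^l\tau}{2}\quad(0\le l\le J).$$

A function has *order* $l$ if it is $f\circ\pi$ plus at most $J-l$ penalties of the form $\sigma\|z-z'\|_1$ with $z'$ fixed.

*Claim.* Given $g$ of order $l$, a region $W$ and $p\in W$, we can either meet a failed poll or find a point $p'$, following a point of $W$, such that $g(p')<g(p)$ and

$$p'\notin W\quad\text{or}\quad g(p')<g(p)-a_l .$$

Let $c_l$ be the cost of doing so. For $l=0$ one poll suffices, because the penalties change by at most $2RJ\sigma=\tau/2$ between $p$ and a point that follows it.

For $l\ge1$, let $g'=g+\sigma\|z-z(p)\|_1$, which has order $l-1$. Let $W_0$ be the part of $W$ where $\|z-z(p)\|_\infty\le a_l/\sigma$. For an integer interval $I$, let $W_I$ be the part of $W_0$ where $z_2\in I$. We maintain an interval $I$ and a point $p_I\in W_I$ with two properties:

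- $g'(p_I)\le g(p)$;
- $g'\ge g'(p_I)$ at each point of $W_0\setminus W_I$ that follows a point of $W_I$.

Initially $W_I=W_0$, $p_I=p$ and $|I|\le2a_l/\sigma+1$.

In one round, the *wall* consists of the points of $W_I$ whose coordinate $z_2$ is among the $R$ middle values of $I$. It is all of $W_I$ if $|I|\le R$. Minimize $g'$ over the wall to within $a_{l-1}$, as described below, and replace $p_I$ by the point found if that is better. Apply the claim for $l-1$ to $g'$, $W_I$ and $p_I$, obtaining $p'$. By the second property, there are two cases.

If $p'\notin W_0$, return $p'$. It is a valid output, because $g(p')\le g'(p')<g(p)$, and because on $W\setminus W_0$ the new penalty exceeds $a_l$.

If $p'\in W_I$, then $g'(p')<g'(p_I)-a_{l-1}$, so $g'(p')$ is below every value on the wall. Replace $p_I$ by $p'$, and $I$ by the side of the wall that contains $p'$. Both properties persist, since the wall has thickness $R$. The size of $I$ is at least halved, so there are at most $C_J\lambda$ rounds.

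The wall lies in at most $R|X^d|$ rows. Each row is mapped to a line segment of length at most $C_J\varepsilon b^l$ in the first coordinate direction. Cut this segment at the cell boundaries, at the kinks of the penalties, and at intervals of length $\sqrt{8a_{l-1}}$. Treat the cut points as separate pieces. On each piece, membership in $[U]$ is constant and the penalties are affine. By Lemma 3.1 in one dimension, it suffices to evaluate the first and last wall points of each piece. The number of pieces is at most

$$C_J\big(1+b^{\,l-J/2}+b^{(l+1)/2}\big)\le C_Jb^{(J+1)/2}.$$

This proves the claim, with $c_l\le C_J\lambda\,(b^{(J+1)/2}+c_{l-1})$. Hence $c_J\le C_J\lambda^J(\delta/\varepsilon)^{1+1/J}$.

Finally, apply the claim with $l=J$, $g=f\circ\pi$, $W=\pi^{-1}([U])$ and $p=(0,x_1^d)$. By (3.1), the output $p'$ lies in $W$. Since $a_J=n\delta^2/8$, we may take $x_2=\pi(p')$. $\square$

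**Theorem 3.6.** Let $\mathcal N$ be any offset neighborhood with $k$ generators. If $m\ne2$, then $Q(\varepsilon)\le C\lambda^2\varepsilon^{-\gamma(n,k)}$. If $m=2$, then for every $\zeta>0$ there is $C_\zeta$ such that $Q(\varepsilon)\le C_\zeta\,\varepsilon^{-\gamma(n,k)-\zeta}$.

*Proof.* If $m\neq2$, use Lemma 3.4 with $D=C\delta^2/\varepsilon^2$ and $\delta$ of order $\varepsilon^{2m/(2m+n(m-1))}$. Both $\delta^{-n(m-1)/m}$ and $D$ then have order $\varepsilon^{-\gamma(n,k)}$.

If $m=2$, then $\gamma(n,k)=n/(n+2)$. Take $\delta$ of order $\varepsilon^{2/(n+2)}$, so that $\delta^{-n/2}$ and $\delta/\varepsilon$ have order $\varepsilon^{-\gamma(n,k)}$. Apply Lemmas 3.4 and 3.5 with $J>1/\zeta$. $\square$

## 4 A Pursuit Game

In this section $\mathcal N$ is again any neighborhood satisfying A1–A3. As in [15], an adversary extends a descending path while the algorithm runs. Smoothness adds a new feature: as the path gets deeper, it must stay farther from the points already evaluated.

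### 4.1 Rules of the Game

A *step* is either a move or a displacement by at most $\varepsilon/2$ within a category. By A1, steps are reversible. Put $\kappa=\varepsilon\lambda$ and $A=\lfloor\varepsilon^{-2}\rfloor$.

An evader starts at a point $x_0$ of its choice at time $0$. In round $\nu$, a pursuer names a point $q_\nu\in X$. The evader then takes finitely many steps, possibly none, each lasting one unit of time, and reaches time $s_\nu$. At that moment the *obstacle* $(q_\nu,s_\nu)$ is planted. The position of the evader at time $t$ is denoted by $x_t$.

**Definition 4.1.** A point $w$ *respects* the obstacle $(q_\nu,s_\nu)$ at time $t$ if $t<s_\nu$ or

$$\operatorname{dist}(w,q_\nu)\ge\kappa\sqrt{t-s_\nu+1}.$$

The evader *survives* $T$ rounds if $s_T\le A$ and, for each $t\le s_T$, the point $x_t$ respects the first $T$ obstacles at time $t$.

### 4.2 Construction of the Objective Function

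Fix a play in which the evader survives, and set

$$\beta=\sqrt{2\theta}\,\varepsilon\le\frac{\varepsilon}{35\Lambda},\qquad\eta=2\beta^2,\qquad\mu_a=\frac18-\frac1{48\lambda}\sum_{i=1}^a\frac1i\quad(0\le a\le A).$$

For $\lambda\ge1$ we have $1/16\le\mu_a\le1/8$ and $\kappa\ge35\beta$.

The function will have a basin at every point that the evader could have reached.

**Definition 4.2.** Let $s$ be a time reached by the evader, and let $s\le t\le A$. A triple $(w,s,t)$ is a *well* if some path of steps runs from $x_s$ at time $s$ to $w$ at time $t$ and respects, at all times, every obstacle planted before time $s$. The well has *center* $w$, *start* $s$, *level* $\eta(t-2s)$ and *profile*

$$y\mapsto\eta(t-2s)+\mu_{t-s}\operatorname{dist}(y,w)^2.$$

Let $g_s$ be the minimum of the profiles of all wells with start at most $s$. It is determined as soon as the evader reaches time $s$, and it is nonincreasing in $s$. It is finite by A3. The minimum is attained, because A1 and A2 make the graph of $\mathcal N$ closed, so the admissible paths of each length form a compact set. Also $g_s\ge-\eta s$.

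In each category, we lift to $\mathbb R^n$ and apply the regularization of Lasry and Lions [14]:

$$f_s(x)=\max_{y\in\mathbb R^n}\Big\{g_s(y)-\tfrac12|x-y|^2\Big\}.\tag{4.1}$$

**Lemma 4.3.** The function $f_s$ is periodic and has a 1-Lipschitz gradient, and $\nabla f_s(x)=y-x$ for any maximizer $y$ in (4.1). Moreover $f_s\ge g_s$, and at the center of any well with start at most $s$, the value of $f_s$ is at most the level of that well.

*Proof.* The function $f_s(x)+|x|^2/2$ is a maximum of affine functions, so it is convex. The function $g_s(y)-|y|^2/4$ is a minimum of concave functions. Therefore

$$f_s(x)-\tfrac12|x|^2=\max_y\Big\{g_s(y)-\tfrac14|y|^2-\big|x-\tfrac12y\big|^2\Big\}$$

is the partial maximum of a jointly concave function, and is concave. These two facts give a 1-Lipschitz gradient. The other statements follow directly from (4.1) and $\mu_a\le1/2$. $\square$

The next lemma shows that later wells do not disturb earlier evaluations. This is the reason for letting $\mu_a$ decrease.

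**Lemma 4.4.** For every $s\ge s_\nu$, the functions $f_s$ and $f_{s_\nu}$ have the same value and gradient at $q_\nu$.

*Proof.* Write $q=q_\nu$, and let $y$ be a maximizer in (4.1) for $f_{s_\nu}(q)$. Take a well $(w,s',t)$ in the category of $q$ with $s'>s_\nu$, and any lift of $w$. Put $u=t-s_\nu\ge1$. The well respects the obstacle $(q,s_\nu)$, so $|w-q|\ge\kappa\sqrt u$. Prefixing the evader's own path from time $s_\nu$ to time $s'$ shows that $(w,s_\nu,t)$ is also a well. Hence

$$-\eta s_\nu\le f_{s_\nu}(q)\le\eta(t-2s_\nu)+\tfrac18|y-w|^2-\tfrac12|q-y|^2.$$

It follows that $|q-y|\le2\beta\sqrt u+\frac12|y-w|$. The triangle inequality gives $\kappa\sqrt u\le2\beta\sqrt u+\frac32|y-w|$, and so $|y-w|\ge\frac12\kappa\sqrt u$.

At $y$, and for this lift, the profile of $(w,s',t)$ exceeds that of $(w,s_\nu,t)$ by

$$-2\eta(s'-s_\nu)+(\mu_{t-s'}-\mu_u)|y-w|^2\ \ge\ (s'-s_\nu)\Big(\frac{\kappa^2}{192\lambda}-2\eta\Big).$$

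This is nonnegative, since $\kappa^2/\lambda\ge\varepsilon^2$ and $2\eta=8\theta\varepsilon^2\le\varepsilon^2/192$. Therefore $g_s(y)=g_{s_\nu}(y)$, and

$$f_{s_\nu}(q)\ge f_s(q)\ge g_s(y)-\tfrac12|q-y|^2=f_{s_\nu}(q).$$

So $y$ is also a maximizer for $f_s(q)$, and the gradients agree by Lemma 4.3. $\square$

**Lemma 4.5.** Every $\varepsilon$-local minimizer of $f_s$ lies within distance $17\beta$ of $x_s$.

*Proof.* Let $\hat x$ be one, and note that $\theta\varepsilon^2=\beta^2/2$. Let $y$ be a maximizer in (4.1) at $\hat x$, and put $G=y-\hat x=\nabla f_s(\hat x)$. A displacement of length $\beta$ along $-G$ lowers $f_s$ by at least $\beta|G|-\beta^2/2$. Hence $|G|\le\beta$.

Let $(w,s',t)$ be a well whose profile attains $g_s(y)$, with the appropriate lift of $w$. Put $G_1=2\mu_{t-s'}(y-w)$. The inequality

$$g_s(y')\le g_s(y)+H^T(y'-y)+\tfrac12|y'-y|^2\qquad\text{for all } y'\in\mathbb R^n$$

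holds for $H=G$ by the maximality of $y$, and for $H=G_1$ by the choice of the well. It therefore holds for every $H$ on the segment between them. Substituting it into (4.1) gives

$$f_s(y-H)\le g_s(y)-\tfrac12|H|^2=f_s(\hat x)+\tfrac12\big(|G|^2-|H|^2\big).$$

If $|G_1|>2\beta$, we can choose $|H|=2\beta$. Then $y-H$ is within $3\beta\le\varepsilon$ of $\hat x$ and improves on it by at least $3\beta^2/2$, a contradiction. Thus $|G_1|\le2\beta$, so $|y-w|\le16\beta$ and $\operatorname{dist}(\hat x,w)\le17\beta$. Also, the level of the well is at most $g_s(y)\le f_s(\hat x)+\beta^2/2$.

Suppose that $(w,s',t)\ne(x_s,s,s)$. Then there is a well with start at most $s$, whose level is lower by $\eta$ and whose center $w'$ is one step from $w$. If $t>s'$, obtain it by removing the last step of the path. If $t=s'<s$, take $(x_{s'+1},s'+1,s'+1)$. By Lemma 4.3,

$$f_s(w')\le f_s(\hat x)-3\beta^2/2.$$

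If $w'\in\mathcal N(w)$, then A2 puts $w'$ within $17\Lambda\beta\le\varepsilon$ of $\mathcal N(\hat x)$. Otherwise $\operatorname{dist}(w',\hat x)\le\varepsilon/2+17\beta\le\varepsilon$. Both cases contradict Definition 2.1. Hence $w=x_s$. $\square$

**Theorem 4.6.** If the evader has a strategy that survives $T$ rounds, then $Q(\varepsilon)\ge T$, even when gradients are available.

*Proof.* Let an algorithm that makes fewer than $T$ evaluations act as the pursuer. Answer its $\nu$-th request with the value and gradient of $f_{s_\nu}$ at $q_\nu$. Treat its output as one more named point $q_{\nu^*}$, where $\nu^*\le T$, and let $s=s_{\nu^*}$. By Lemma 4.4, all answers are correct for $f_s$. The output is at distance at least $\kappa>17\beta$ from $x_s$. By Lemma 4.5, it is not an $\varepsilon$-local minimizer of $f_s$. $\square$

## 5 Complexity Analysis

### 5.1 Results for Offset Neighborhoods

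Let $\mathcal N$ be an offset neighborhood with $m\ge2$ that satisfies (2.1). The evader keeps to a fixed base category, apart from short excursions, and occupies the points

$$\pi(u,j)=\frac\varepsilon2u+\sum_{l=1}^kj_l\alpha_l,\qquad(u,j)\in\mathbb Z^n\times\mathbb Z^k=\mathbb Z^m.$$

A unit change in $u$ takes one step. A unit change in $j_l$ takes at most $2|X^d|$ steps: along the spanning tree, across the edge carrying $\alpha_l$, and back along the tree. During this excursion the continuous part always equals its old or its new value. It is therefore enough to keep the images of the visited lattice points away from the points $q_\nu^c$.

The strategy uses nested boxes, an idea taken from the solutions of the three-dimensional angel problem by Kutz [13] and by Bollobás and Leader [7]. Here the obstacles grow, so the boxes must become more elongated at each level. Put $p=\max\{m-1,2\}$, $b=100^n$, and

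$$L_i=\lceil\lambda^2\rceil b^i,\qquad r_i=\lceil\lambda^6\rceil b^{pi/2},\qquad T_i=b^{(m-1)i}\qquad(i\ge0).$$

Partition $\mathbb Z^m$ into *$i$-tiles*, which have side $r_i$ in the first $n$ directions and side $1$ in the others. Group these into *$i$-boxes*, which have $L_i$ tiles along each direction. Align all the partitions at the origin. Then each $(i+1)$-tile is a union of $i$-tiles, and each $(i+1)$-box is a union of $b^{m+np/2}$ $i$-boxes.

Let $J$ be the largest integer with

$$(\varepsilon L_Jr_J)^nL_J^k\le\lambda^{-3}.\tag{5.1}$$

The left side is $\varepsilon^nb^{J(m+np/2)}$ times a factor between $1$ and $\lambda^C$. Since $\gamma(n,k)=n(m-1)/(m+np/2)$, we obtain

$$1\le J\le C\lambda,\qquad T_J\ge\varepsilon^{-\gamma(n,k)}\lambda^{-C}.\tag{5.2}$$

Fix a $J$-box $B_J$. For $q\in X$ and $i\le J$, let $E_i(q)$ be the union of the $i$-tiles of $B_J$ that contain a point $z$ with $\operatorname{dist}(\pi(z),q^c)<\varepsilon r_i$. These sets increase with $i$.

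**Lemma 5.1.** The set $E_i(q)$ consists of at most $5^n$ $i$-tiles.

*Proof.* Suppose that $(u,j)$ and $(u',j')$ lie in $B_J$ and have images within $2\varepsilon r_i$ of each other. Then $\sum(j_l-j_l')\alpha_l$ is within $\sqrt n\,\varepsilon L_Jr_J$ of $0$. If $j\ne j'$, then (2.1) and (5.1) give $c/\log^2(2L_J)\le n^{n/2}\lambda^{-3}$. This is false for small $\varepsilon$, because $\log(2L_J)\le C\lambda$. So $j=j'$. Since $\varepsilon L_Jr_J\le1$, no wrapping around the torus occurs, and $\|u-u'\|_\infty\le4r_i$. $\square$

The evader maintains an $l$-box $B_l$ and a *forbidden set* $O_l$ for each $0\le l\le J$, with $B_0\subset\dots\subset B_J$. Initially the forbidden sets are empty and the evader is in $B_0$. The *index* of round $\nu$, for $1\le\nu<T_J$, is the largest $i$ such that $T_i$ divides $\nu$. It is less than $J$. In a round $\nu$ of index $i$, the evader does the following.

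1. For each $l>i$, add $E_l(q_\nu)$ to $O_l$ and keep $B_l$.
2. For $l=i,i-1,\dots,0$, replace $O_l$ by the new $O_{l+1}$. Replace $B_l$ by an $l$-box inside the new $B_{l+1}$ in which this set has the least density.
3. Travel to the new $B_0$ along the route given by Lemma 5.3.

For $\nu'\le\nu$, let $j(\nu',\nu)$ be one plus the largest index among rounds $\nu',\dots,\nu$. Induction on $\nu$ shows that, after round $\nu$,

$$O_l=\bigcup_{\nu'\le\nu}E_{\max\{l,\,j(\nu',\nu)\}}(q_{\nu'}).\tag{5.3}$$

In particular, $O_l$ is a union of $l$-tiles.

**Lemma 5.2.** After every round, $O_l$ contains at most $2\cdot5^nT_l$ of the $l$-tiles of $B_l$, and $O_0\cap B_0=\emptyset$.

*Proof.* When $B_l$ is chosen, the density of $O_l$ in it is at most the density of $O_{l+1}$ in $B_{l+1}$. At most $T_l-1$ sets $E_l(q)$ are added before it is chosen again. By Lemma 5.1 and downward induction on $l$, the density never exceeds

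$$\sum_{j=l}^J\frac{5^n(T_j-1)}{L_j^m}.$$

Multiply by the number $L_l^m$ of tiles and use $T_j/L_j^m=L_0^{-m}b^{-j}$. This gives the first bound. For $l=0$ the first term vanishes, and the number of tiles is at most $2\cdot5^n/b<1$. $\square$

The *staircase* between two lattice points is the path that corrects their coordinates one at a time, in order.

**Lemma 5.3.** In a round of index $i$, there is a route from the current position to the new $B_0$ that consists of the following staircases, in order:

- for $l=0,\dots,i+1$, an *upward leg* of level $l$, which lies in the old $B_l$ and avoids the old $O_l$;
- for $l=i+1,\dots,1$, a *downward leg* of level $l$, which lies in the new $B_l$ and avoids the new $O_l$.

*Proof.* Choose independent uniform points in the old boxes $B_0,\dots,B_{i+1}$ and then in the new boxes $B_i,\dots,B_0$. Starting from the current position, join them in this order. The leg of level $0$ avoids $O_0$ by Lemma 5.2.

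Consider a staircase between two independent uniform points of an $l$-box. On each of its $m$ segments, the $m-1$ fixed coordinates are independent and uniform. So it meets a given $l$-tile with probability at most $mL_l^{1-m}$. Conditioning one endpoint to lie in a given $(l-1)$-box multiplies this bound by at most $b^{m+np/2}$.

By Lemma 5.2, each leg therefore fails with probability at most $CT_lL_l^{1-m}=CL_0^{1-m}\le C\lambda^{-2}$. There are at most $2J\le C\lambda$ legs of positive level, so some choice succeeds. $\square$

**Theorem 5.4.** Let $\mathcal N$ be an offset neighborhood with $k$ generators that satisfy (2.1), and let $n+k\ge2$. Then $Q(\varepsilon)\ge\varepsilon^{-\gamma(n,k)}\lambda^{-C}$.

*Proof.* By Theorem 4.6 and (5.2), it suffices to show that the strategy survives $T_J-1$ rounds.

We first bound the time used. Since $p\ge2$, the legs of level at most $l$ in one round take at most $CL_lr_l\le CL_0r_0b^{pl}$ steps. Now consider consecutive rounds that all have index less than $j$. There are fewer than $T_j$ of them, and at most $T_j/T_i\le b^{p(j-i)}$ have index $i$. Together they take at most

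$$\sum_{i<j}b^{p(j-i)}\,CL_0r_0b^{p(i+1)}\le CJL_0r_0b^{pj}$$

steps. Choose the constant in $D_j=CJL_0r_0b^{pj}$ so that $D_j$ bounds this total and also the time taken by the legs of level at most $j$ in one round. Since $JL_0\le C\lambda^3$ and $r_0\ge\lambda^6$,

$$\kappa^2(2D_j+1)\le C\lambda^5\varepsilon^2r_0b^{pj}\le\varepsilon^2r_j^2.$$

Thus a lattice point of $B_J$ outside $E_j(q)$ respects an obstacle at $q$ whose age is at most $2D_j$. Also, the whole play lasts at most $D_J\le r_J^2\le\varepsilon^{-2}$ steps.

Consider an upward leg of level $l$ in round $\nu$, and an obstacle from a round $\nu'<\nu$. With $j=j(\nu',\nu-1)$, its age is at most $D_j+D_l\le2D_{\max\{l,j\}}$. By (5.3), the leg avoids $E_{\max\{l,j\}}(q_{\nu'})$, so the obstacle is respected.

On a downward leg, consider an obstacle from a round $\nu'\le\nu$, and let $j=j(\nu',\nu)$. Its age is at most $D_j$, and the leg avoids $E_j(q_{\nu'})$ by (5.3). So this obstacle is also respected. This includes the obstacle planted at the end of round $\nu$. $\square$

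Combining the two bounds gives the main result.

**Corollary 5.5.** Let the category graph be connected with cycle rank $k$. For almost all offsets,

$$\lim_{\varepsilon\to0}\frac{\log Q(\varepsilon)}{\log(1/\varepsilon)}=\gamma(n,k).$$

*Proof.* For almost all offsets there are $k$ generators, and they satisfy (2.1). Apply Theorems 3.6 and 5.4. When $m=1$, Theorem 3.6 alone suffices. $\square$

**Remark 5.6.** For $k=0$ the strategy uses only displacements. Hence, for $n\ge2$, the bound $Q(\varepsilon)\ge\varepsilon^{-\gamma(n,0)}\lambda^{-C}$ holds for every neighborhood satisfying A1–A3.

### 5.2 Results for Mixing Cycles

A mixing cycle lets the evader reach most of the torus in $C\lambda$ steps, so one scale is enough.

**Theorem 5.7.** If $\mathcal N$ satisfies A1–A3 and has a mixing cycle, then

$$\varepsilon^{-2n/(n+2)}\lambda^{-C}\le Q(\varepsilon)\le C\varepsilon^{-2n/(n+2)}.$$

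*Proof.* The upper bound is Proposition 3.2. For the lower bound, work in the category $i_0$ of Definition 2.3. Let $\psi$ be a probability density supported in the ball of radius $\varepsilon/2$, with $\|\psi\|\le C\varepsilon^{-n-1}$. For independent $e,e'$ with density $\psi$, the *random route* from $x\in\mathbb T^n$ is

$$x,\quad x+e,\quad\Phi(x+e),\quad\dots,\quad\Phi^t(x+e),\quad\Phi^t(x+e)+e'.$$

It can be traveled in either direction in $\ell t+2$ steps. Its endpoint has density $z\mapsto\int\psi(z-\Phi^ty)\,\psi(y-x)\,dy$. By mixing, we can fix $t\le C\lambda$ so that this density is at most $5/4$ for all $x$ and $z$.

Let $T=\lfloor\varepsilon^{-2n/(n+2)}\lambda^{-C_2}\rfloor$, with $C_2$ a large constant, and let $\rho=\kappa\sqrt{2(\ell t+2)T+1}$. Let $O_\nu\subset\mathbb T^n$ be the union of the open balls of radius $\Lambda^\ell\rho$ about the continuous parts of all points reachable from $q_1,\dots,q_\nu$ in $\ell$ moves. Put $O_0=\emptyset$.

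If $x\notin O_\nu$, then every point reachable from $(x,i_0)$ in at most $\ell$ moves is at distance at least $\rho$ from $q_1,\dots,q_\nu$. Otherwise we could reverse the moves and follow them from the named point, using A2, and find $x\in O_\nu$. For $\nu\le T$, the volume of $O_\nu$ is at most $CT\rho^n$. For large $C_2$, this is less than $1/(4(t+3))$.

Call a route *clear* for $O_\nu$ if its $t+3$ listed points avoid $O_\nu$. Call $x$ *safe* for $O_\nu$ if the random route from $x$ is clear with probability greater than $3/4$. If $x$ is uniform on $\mathbb T^n$, then so is each listed point. Hence safe points exist. The endpoints of the clear routes from a safe point form a compact set of volume greater than $3/5$.

Before round $\nu$, the evader is at a point $x$ that is safe for $O_{\nu-1}$. It chooses a point $x'$ that is safe for $O_\nu$. The two sets of endpoints intersect. The evader follows a clear route from $x$ to a common endpoint, and then follows a clear route from $x'$ backward.

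Throughout the round it stays at distance at least $\rho$ from $q_1,\dots,q_{\nu-1}$, and it finishes at distance at least $\rho$ from $q_\nu$. The total time is at most $2(\ell t+2)T\le A$, so every obstacle is respected. The result follows from Theorem 4.6. $\square$

### 5.3 Conclusions

For problem (1.1), under Assumptions A1–A3 and with $0<\theta\le(50\Lambda)^{-2}$, the deterministic cost of finding an $\varepsilon$-local minimizer obeys the following hierarchy.

- For every neighborhood, the cost lies between $\varepsilon^{-\gamma(n,0)+o(1)}$ and $C\varepsilon^{-2n/(n+2)}$.
- If moves leave the continuous variables unchanged, the exponent is $\gamma(n,0)$, for any fixed number of categories.
- If moves translate them, then for almost all offsets the exponent is $\gamma(n,k)$, where $k$ is the cycle rank. The two bounds differ only by logarithmic factors unless $n+k=2$.
- If there is a mixing cycle, the cost is $\varepsilon^{-2n/(n+2)}$ up to logarithmic factors. Two categories suffice for this.

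The first few exponents are as follows.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | mixing cycle |
|---|---|---|---|---|---|
| $n=1$ | $0$ | $1/3$ | $1/2$ | $6/11$ | $2/3$ |
| $n=2$ | $1/2$ | $4/5$ | $6/7$ | $8/9$ | $1$ |
| $n=3$ | $1$ | $18/17$ | $12/11$ | $10/9$ | $6/5$ |

For example, take one continuous variable and three mutually neighboring categories. If the three offsets sum to zero around the triangle, then $C\log^2(1/\varepsilon)$ evaluations suffice. For almost every other value of the sum, $\varepsilon^{-1/3+o(1)}$ evaluations are necessary and sufficient. The lower bound applies to pattern search with any deterministic SEARCH and EXTENDED POLL steps, whenever the output is required to satisfy Definition 2.1.

These results have limits. The lower bounds concern approximate local minimizers, and we have not proved them for the weaker requirement of first-order stationarity together with optimality among the neighbors. They do not cover randomized algorithms. For offsets that violate (2.1), we have only Theorem 3.6 and Remark 5.6, which need not match. We also leave open the effect of bounds and nonlinear constraints, which can block a cycle of moves.
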